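# Quasi-Newton Methods for Coarse Correlated Equilibria on Simplices

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the generalized equation $0\in F(x)+N_X(x)$, where $X$ is a product of $m$ simplices and $F$ need not be monotone. We seek a distribution on $X$ under which each of the $m$ blocks of the equation holds in the mean, to accuracy $\varepsilon$. In a convex game, such a distribution is an $\varepsilon$-coarse correlated equilibrium.

Suppose that $m$ is fixed and that the entries of $F'$ are bounded and Hölder continuous in the $\ell_1$ norm, with exponent $\nu\in[0,1]$. We give a deterministic method, based on Broyden's update, which uses $\tilde O(\varepsilon^{-2/(2+\nu)})$ values of $F$. The dimension enters only through logarithms. In high dimension the exponent is optimal for two-player convex games, even among randomized methods that receive derivatives of every order.

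For finite $m$-player games with losses in $[0,1]$, the method uses $\tilde O(m\varepsilon^{-2/3})$ exact evaluations of the expected loss vectors. No-regret dynamics give $\tilde O(m/\varepsilon)$. By a known lower bound, the exponent $2/3$ is optimal for deterministic methods.

**AMS Subject Classification:** 90C53, 90C33, 90C60, 91A68

**Key Words:** Generalized Equations, Quasi-Newton Methods, Coarse Correlated Equilibrium, Oracle Complexity.

## Significance and Explanation

In an economic model, the expensive operation is often finding what each action would earn against the present behavior of the other participants. Newton's method requires the derivatives of these earnings as well, while a quasi-Newton method estimates them from earlier values. This paper identifies a broad class of equilibrium problems in which the estimates are, in the worst case and up to logarithms, as useful as exact derivatives. No starting guess is required, and the interests of the participants need not be opposed.

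## 1. Introduction

We first fix the problem. Partition $\{1,\dots,n\}$, $n\ge2$, into nonempty blocks $I_1,\dots,I_m$. Let $X$ be the set of $x\in\mathbb R^n$ whose blocks $x_i$ are probability vectors. The subscript $i$ refers to a block, and $a,b$ refer to coordinates. For $F:X\to\mathbb R^n$, the generalized equation
$$0\in F(x)+N_X(x),\tag{1}$$
where $N_X$ is the normal cone, says that $\langle F_i(x),x_i-u_i\rangle\le0$ for every $i$ and every $u\in X$.

**Definition 1.** A finitely supported distribution $\pi$ on $X$ is an *$\varepsilon$-solution in the mean* of (1) if
$$\mathbb E_{w\sim\pi}\langle F_i(w),w_i-u_i\rangle\le\varepsilon\qquad\text{for every } i \text{ and every } u\in X .$$

In a *convex game*, player $i$ has a differentiable loss $f_i(x)$ which is convex in $x_i$, and $F_i=\nabla_{x_i}f_i$. By convexity, an $\varepsilon$-solution in the mean satisfies
$$\mathbb E_{w\sim\pi}\,[f_i(w)-f_i(u_i,w_{-i})]\le\varepsilon\qquad\text{for all } i,u .$$
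A distribution with this property is an *$\varepsilon$-coarse correlated equilibrium*.

We write $|\cdot|$ for the Euclidean norm and $\circ$ for the coordinatewise product. Square roots are taken coordinatewise, and
$$d(x,x'):=|\sqrt{x}-\sqrt{x'}| .$$
In each block, $\|x_i-x_i'\|_1\le2d(x,x')$.

**Definition 2.** Let $M>0$ and $\nu\in[0,1]$. The map $F$ is *$(M,\nu)$-smooth* if there are matrices $A(x)$, with rows $A_a(x)$, such that for all $x,x'\in X$ and all $a,b$,
$$|A_a(x)|\le M,\qquad |A_{ab}(x)|\le M\sqrt{x_b},\tag{2}$$
$$|A_a(x')-A_a(x)|\le M\,d(x,x')^{\nu},\tag{3}$$
$$|F_a(x')-F_a(x)-\langle A_a(x),\sqrt{x'}-\sqrt x\rangle|\le M\,d(x,x')^{1+\nu}.\tag{4}$$

Thus $A$ plays the role of the derivative of $F$ with respect to $\sqrt x$. A bounded Hölder continuous derivative $F'$ suffices (Lemma 1). Every finite game with losses in $[0,1]$ is $(18,1)$-smooth (Lemma 5).

Josephy [9] showed that secant approximations can replace $F'$ near a strongly regular solution of a generalized equation, with superlinear convergence in place of quadratic convergence. He did not assume monotonicity. We ask what the replacement costs globally, again without monotonicity, when $n$ is too large for the derivative to be recovered by differences. For solutions in the mean of (1), with $m\ge2$ fixed, the worst-case cost turns out to be only logarithmic.

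Section 2 reviews earlier work and proves two lemmas. Section 3 gives the method and the bound $\tilde O(m(M/\varepsilon)^{2/(2+\nu)})$, where the tilde hides powers of $\log(nM/\varepsilon)$. Section 4 proves the lower bound for convex games, and Section 5 treats finite games.

## 2. Quasi-Newton Methods

Given a step $s$ and the error $r$ of the linear model along that step, Broyden's update [2] is
$$B^+=B+\frac{r\,s^T}{|s|^2}.\tag{5}$$
A large error forces a decrease in the Frobenius distance from $B$ to the derivative (Broyden, Dennis and Moré [3]). This does not depend on how the step was chosen, which is the fact that Josephy used to pass to generalized equations. We use the same freedom.

The Frobenius distance ordinarily grows with $n$. For monotone equations, Jiang and Mokhtari [8] obtain the global error bound $O(\min\{k^{-1},\sqrt n\,k^{-5/4}\})$ after $k$ iterations. This improves on the $1/k$ rate of mirror prox [13] only when $k$ exceeds a multiple of $n^2$.

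The closest work is that of Karmarkar, O'Carroll and Sidford [10, 11], who solve two-player zero-sum matrix games with $\tilde O(\varepsilon^{-2/3})$ matrix-vector products. Kornowski and Shamir [12] prove the matching deterministic lower bound. We take two ideas from [10, 11]. A matrix with bounded entries has bounded Frobenius norm after scaling by square roots of probabilities, and the cost of learning the scaled matrix can be spread over several time scales. Their results concern bilinear, monotone problems.

For general finite games, no-regret dynamics reach an $\varepsilon$-coarse correlated equilibrium in $\tilde O(m/\varepsilon)$ evaluations (Daskalakis, Fishelson and Golowich [5]; see also [7, 17]). We know of no smaller exponent with polylogarithmic dependence on $n$. The ellipsoid approach of Papadimitriou and Roughgarden [16] attains high accuracy at a cost polynomial in $n$. No-regret dynamics can be run by the players separately, whereas our method is centralized.

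Dropping monotonicity raises three difficulties.

1. There is no solution point toward which the iterates must move, so the drift of the derivative has to be bounded in another way. We use the nested sets of a level method [1], ending with an accuracy certificate as in [14].
2. A bound on the sum of the $m$ quantities in Definition 1, as in an expected variational inequality [18], does not bound each one, because some may be negative. We attach variable weights to the blocks, following Farina et al. [7], and use the regularizer of Soleymani, Piliouras and Farina [17].
3. The linearized problem is itself nonmonotone. We show that it can be solved in the mean, to sufficient accuracy, by just two points obtained from convex computations.

We finish the section with the two lemmas.

**Lemma 1.** *Let $F$ be continuously differentiable near $X$. Suppose that, on $X$,*
$$|\partial_bF_a(x)|\le K,\qquad|\partial_bF_a(x)-\partial_bF_a(x')|\le K\|x-x'\|_1^\nu .$$
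*Then $F$ is $(7mK,\nu)$-smooth.*

*Proof.* Put $A_{ab}(x)=2\sqrt{x_b}\,\partial_bF_a(x)$. Then (2) holds. Let $s=\sqrt{x'}-\sqrt x$ and $d=|s|$. We have
$$x'-x=2\sqrt x\circ s+s\circ s,\qquad \|x'-x\|_1\le2\sqrt m\,d,\qquad d\le\sqrt{2m}.$$
The left side of (3) is at most $2\sqrt mK(2\sqrt m\,d)^\nu+2Kd\le7mKd^\nu$. The left side of (4) is at most $K(2\sqrt m\,d)^{1+\nu}+Kd^2\le7mKd^{1+\nu}$. ∎

Fix $0<\lambda_0\le1/m$. Let $Y$ be the polytope of probability vectors $y\in\mathbb R^n$ whose blocks all have mass at least $\lambda_0$. Write $y_i=\lambda_ix_i$ with $x\in X$. We call $\lambda$ the *weights* and $x$ the *profile* of $y$. Define
$$\psi(y):=\sum_{i=1}^m\Big(\alpha\log\frac1{\lambda_i}+h(x_i)\Big),\qquad h(x_i):=\sum_{a\in I_i}x_a\log x_a,$$
where $\alpha:=\Lambda^2+2$ and $\Lambda:=4\log n+5$. The values of $\psi$ lie in an interval of length
$$H:=m\big(\alpha\log(1/\lambda_0)+\log n\big).$$
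For $y,y'\in Y$, put
$$\sigma_i:=\frac{\lambda_i'-\lambda_i}{\lambda_i'+\lambda_i},\qquad e(y,y'):=\big(d(x,x')^2+|\sigma|^2\big)^{1/2}.$$
Since $(\sqrt{\lambda_i'}-\sqrt{\lambda_i})^2\le2\sigma_i^2$, we have
$$\|\lambda'-\lambda\|_1\le2e(y,y'),\qquad|\sqrt{y'}-\sqrt y|\le\sqrt2\,|\sigma|+d(x,x')\le2e(y,y').\tag{6}$$

The next lemma is a form of the convexity property found in [17].

**Lemma 2.** *The function $\psi$ is convex on $Y$. If $y$ minimizes $\psi$ over a convex set $P\subset Y$, then*
$$e(y,y')^2\le4\big(\psi(y')-\psi(y)\big)\qquad\text{for all }y'\in P .$$

*Proof.* We work in one block and omit its index. Let $p\ge0$ with $\sum p_a\le1$. Separate the coordinates at $p_a=n^{-2}$ and use $\sqrt t\log^2t\le9/4$ on $(0,1]$. This gives $\sum p_a\log^2p_a\le4\log^2n+9/4$. Hence the gradient of $\xi\mapsto\sum\xi_a^2\log\xi_a^2$ has norm at most $\Lambda$ on the nonnegative part of the unit ball. Therefore $|h(x')-h(x)|\le\Lambda d$, where $d=d(x,x')\le\sqrt2$.

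The midpoint of $y$ and $y'$ has profile $\bar x=\theta x'+(1-\theta)x$, with $\theta=(1+\sigma)/2$. Relative entropy dominates squared Hellinger distance, so
$$\begin{aligned}\theta h(x')+(1-\theta)h(x)-h(\bar x)&=\theta\,\mathrm{KL}(x'\|\bar x)+(1-\theta)\,\mathrm{KL}(x\|\bar x)\\&\ge\theta\, d(x',\bar x)^2+(1-\theta)\,d(x,\bar x)^2\ \ge\ \theta(1-\theta)d^2 .\end{aligned}$$
The contribution of the block to $\psi(y)+\psi(y')-2\psi(\frac{y+y'}2)$ is thus at least
$$-\alpha\log(1-\sigma^2)+\tfrac12(1-\sigma^2)d^2-\Lambda|\sigma|d\ \ge\ (\alpha-1-\Lambda^2)\sigma^2+\tfrac14d^2 .$$
Summing over the blocks gives
$$\psi(y)+\psi(y')-2\psi\big(\tfrac{y+y'}2\big)\ge\tfrac14 e(y,y')^2 .$$
Since $\psi$ is continuous, it is convex. The second assertion follows because $\psi(\frac{y+y'}2)\ge\psi(y)$. ∎

## 3. Global Convergence

We first describe the method. Let $0<\varepsilon\le M$, and set
$$\rho:=\Big(\frac{\varepsilon}{8000M}\Big)^{1/(2+\nu)}\le\frac1{20},\qquad\lambda_0:=\frac{\varepsilon}{32Mm^2},$$
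$$S:=1+4H/\rho^2,\qquad L:=1+\lceil\log_2S\rceil .$$
For $g\in\mathbb R^n$, $w\in X$, and $y'\in Y$ with weights $\lambda'$ and profile $u$, let
$$\varphi(g,w;y'):=\sum_i\lambda_i'\langle g_i,w_i-u_i\rangle=\sum_i\sum_{a\in I_i}y_a'\big(\langle g_i,w_i\rangle-g_a\big).$$
This expression is linear in $g$ and linear in $y'$.

For $z\in X$, let $\mathcal B(z)$ be the compact convex set of matrices with $|B_a|\le M$ and $|B_{ab}|\le M\sqrt{z_b}$. It contains $A(z)$. Each $B\in\mathcal B(z)$ defines an affine model
$$G(w):=F(z)+J(w-z),\qquad J_{ab}:=\frac{B_{ab}}{2\sqrt{z_b}},$$
with $J_{ab}:=0$ if $z_b=0$. Then $|J_{ab}|\le M/2$, and
$$G(w)=F(z)+Bs+J(s\circ s),\qquad s=\sqrt w-\sqrt z.\tag{7}$$

The following lemma supplies the quasi-Newton step.

**Lemma 3.** *Let $y\in Y$ have profile $z$, and let $B\in\mathcal B(z)$. Let $U\subset Y$ be nonempty, compact and convex, with $e(y,y')\le\rho$ for all $y'\in U$. Using projections onto $U$, and no value of $F$ other than $F(z)$, one can compute $w^+,w^-\in X$ such that $d(w^\pm,z)\le6\rho$ and*
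$$\tfrac12\sum_\pm\varphi(G(w^\pm),w^\pm;y')\le129M\rho^3\qquad\text{for all }y'\in U.\tag{8}$$

*Proof.* We first obtain many points by the projected gradient argument of [19], and then reduce them to two.

Start at any $y^1\in U$. Let $w^k$ be the profile of $y^k$, and let $g^k$ be the coefficient vector of $\varphi(G(w^k),w^k;\cdot)$. Then $\langle g^k,y^k\rangle=0$ and $|g^k|\le\Gamma:=2\sqrt n(\|F(z)\|_\infty+M)$. Let $y^{k+1}$ be the projection of $y^k+\eta g^k$ onto $U$, where $\eta=M\rho^3/\Gamma^2$. For $y'\in U$,
$$2\eta\langle g^k,y'\rangle\le|y^k-y'|^2-|y^{k+1}-y'|^2+\eta^2\Gamma^2 .$$
Let $\mathbb E$ denote the average over the first $\lceil2\Gamma^2/(M\rho^3)^2\rceil$ indices. Since $|y^1-y'|^2\le2$,
$$\mathbb E\,\varphi(G(w^k),w^k;y')\le M\rho^3\qquad\text{for all }y'\in U.\tag{9}$$

Put $\bar w=\mathbb Ew^k$, $v^k=w^k-\bar w$, and $q_i(v)=\langle(Jv)_i,v_i\rangle$. Because $G$ is affine, the left side of (9) equals
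$$\varphi(G(\bar w),\bar w;y')+\mathbb E\sum_i\lambda_i'q_i(v^k).\tag{10}$$
Convexity of $d(\cdot,z)^2$ gives $d(\bar w,z)\le\rho$, so $d(w^k,\bar w)\le2\rho$. Together with (7), this yields
$$\|Jv^k\|_\infty\le3M\rho,\qquad\|v^k_i\|_1\le4\rho,\qquad|q_i(v^k)|\le12M\rho^2 .$$
Let $\lambda$ be the weights of $y$. Among the $v^k$, choose $v=w-\bar w$ minimizing $\sum_i\lambda_iq_i(v)$. By (6), exchanging $\lambda$ and $\lambda'$ changes such a sum by at most $24M\rho^3$. Thus
$$\sum_i\lambda_i'q_i(v)\le\mathbb E\sum_i\lambda_i'q_i(v^k)+48M\rho^3.\tag{11}$$

The point $\bar w-v$ may have negative coordinates, so we truncate. Replace each positive $v_a$ by $\min(v_a,\bar w_a)$. Then, in each block, multiply the negative coordinates by a common factor in $[0,1]$ to restore the sum zero. Call the result $\tilde v$, and set $w^\pm=\bar w\pm\tilde v$. Since $|\tilde v_a|\le\bar w_a$, both points lie in $X$.

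The inequality $w_a-2\bar w_a\le2(\sqrt{w_a}-\sqrt{\bar w_a})^2$ shows that the positive mass removed is at most $8\rho^2$. Hence $\|\tilde v-v\|_1\le16\rho^2$, and
$$|q_i(\tilde v)-q_i(v)|\le8M\rho^2\cdot4\rho+3M\rho\cdot16\rho^2=80M\rho^3.\tag{12}$$
The left side of (8) equals $\varphi(G(\bar w),\bar w;y')+\sum_i\lambda_i'q_i(\tilde v)$. So (8) follows from (9)–(12).

Each coordinate of $w^+$ lies between those of $\bar w$ and $w$, so $d(w^+,\bar w)\le2\rho$. When $\bar w_a>0$,
$$\Big|\sqrt{w^-_a}-\sqrt{\bar w_a}\Big|\le\frac{|\tilde v_a|}{\sqrt{\bar w_a}}\le(1+\sqrt2)\Big|\sqrt{w^+_a}-\sqrt{\bar w_a}\Big| ,$$
and otherwise $\tilde v_a=0$. Therefore $d(w^-,\bar w)\le5\rho$, and $d(w^\pm,z)\le6\rho$. ∎

**Definition 3 (the method).** Start with $P=Y$, and write $[j]_\ell:=2^\ell\lfloor j/2^\ell\rfloor$. While $P\ne\emptyset$, perform stage $j=0,1,\dots$ as follows.

**(a)** Let $y^{(j)}$ minimize $\psi$ over $P$, and let $z$ be its profile. Evaluate $F(z)$. Set
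$$D_j:=\operatorname{diag}\sqrt{y^{(j)}},\qquad W_j:=\frac1L\sum_{\ell=0}^{L-1}\ \sum_{[j]_\ell\le k<j}R_k ,$$
where the $R_k$ were recorded in earlier stages. Choose $B\in\mathcal B(z)$ minimizing $\|D_jB-W_j\|_F$. Throughout the stage, $U$ denotes the set
$$U:=\{y'\in P:\psi(y')\le\psi(y^{(j)})+\rho^2/4\}$$
formed with the current $P$.

**(b)** Obtain $w^\pm$ from Lemma 3, with $y=y^{(j)}$, and evaluate $F(w^\pm)$. Add to $P$ the linear constraint
$$\tfrac12\sum_\pm\varphi(F(w^\pm),w^\pm;y')\ge\varepsilon/2.\tag{13}$$

**(c)** If $U$ is now empty, record $R_j:=D_jB-W_j$ and end the stage.

**(d)** Otherwise, for each $w\in\{w^+,w^-\}$, form
$$s=\sqrt w-\sqrt z,\qquad r=F(w)-F(z)-Bs .$$
Apply Broyden's update (5) to the pair with the larger $|D_jr|$. Project the result onto $\mathcal B(z)$, row by row, and return to (b).

Lemma 2 shows that $U$ satisfies the hypothesis of Lemma 3 whenever (b) is performed. The formula for $W_j$ divides each past correction into $L$ equal parts and forgets these parts on $L$ different time scales.

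**Lemma 4.** *Let $F$ be $(M,\nu)$-smooth. Whenever (d) is performed, $s\neq0$ and $\|D_j(A(z)-B)\|_F^2$ decreases by at least $18M^2\rho^{2\nu}$.*

*Proof.* Some $y'\in U$, with weights $\lambda'$ and profile $u$, satisfies (13). By (8), one of the two points $w$ satisfies
$$\varphi(F(w)-G(w),w;y')\ge4000M\rho^{2+\nu}-129M\rho^3 .$$
By (7), $F(w)-G(w)=r-J(s\circ s)$. Since $\|J(s\circ s)\|_\infty\le18M\rho^2$ and $\|w_i-u_i\|_1\le14\rho$, the second term contributes at most $252M\rho^3$.

To bound the contribution of $r$, put $s'=\sqrt u-\sqrt z$ and write
$$w-u=2\sqrt z\circ(s-s')+s\circ s-s'\circ s' .$$
Here $|s|\le6\rho$ and $|s'|\le\rho$. By (2) and (4), $\|r\|_\infty\le3M|s|\le18M\rho$. If $\lambda$ denotes the weights of $y^{(j)}$, then $|\sigma_i|\le\rho$ gives $\lambda_i'\le2\lambda_i\le2\sqrt{\lambda_i}$. The Cauchy–Schwarz inequality now yields
$$\varphi(r,w;y')\le4|D_jr|\,|s-s'|+37\rho^2\|r\|_\infty\le28\rho|D_jr|+666M\rho^3 .$$
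Combining these estimates, and using $\rho^3\le\rho^{2+\nu}$, we get $|D_jr|\ge100M\rho^{1+\nu}$. The pair selected in (d) satisfies the same bound. In particular, its step $s$ is nonzero.

For that pair, put $E=A(z)-B$ and write $r=Es+\xi$. By (4), $|D_j\xi|\le36M\rho^{1+\nu}$, so $|D_jEs|\ge64M\rho^{1+\nu}$. The update replaces $E$ by
$$E\Big(I-\frac{ss^T}{|s|^2}\Big)-\frac{\xi s^T}{|s|^2}.$$
The two terms are orthogonal in every row. Hence $\|D_jE\|_F^2$ decreases by
$$\frac{|D_jEs|^2-|D_j\xi|^2}{|s|^2}\ge\frac{64^2-36^2}{36}M^2\rho^{2\nu}\ge18M^2\rho^{2\nu}.$$
The projection does not increase the distance of any row from the corresponding row of $A(z)$. ∎

We can now prove the main result.

**Theorem 1.** *Let $F$ be $(M,\nu)$-smooth, and let $0<\varepsilon\le M$. Given $M$, $\nu$ and $\varepsilon$, the method stops after at most*
$$(3+2L^2)S=O\Big(m\,(M/\varepsilon)^{2/(2+\nu)}\log^5(nM/\varepsilon)\Big)$$
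*evaluations of $F$, where the implied constant is absolute. A linear program then gives an $\varepsilon$-solution in the mean of (1), supported on the evaluated points.*

*Proof.* Each stage is finite by Lemma 4. A stage ends only when $U$ is empty, so $\psi(y^{(j+1)})>\psi(y^{(j)})+\rho^2/4$. There are therefore at most $S$ stages.

*Drift of the derivative.* Let $T_j:=D_jA(z)$, where $z$ is the profile of $y^{(j)}$. Then $\|T_j\|_F\le M$. For $k<j$, put $e=e(y^{(k)},y^{(j)})$. By (2), (3) and (6),
$$\|T_j-T_k\|_F\le M\min\{2,\ 2e+e^\nu\}\le3Me^\nu .$$
The sets $P$ are nested, so Lemma 2 applies to $y^{(k)}$ and $y^{(j)}$. Since $e^{2\nu}\le\rho^{2\nu}(1+e^2/\rho^2)$,
$$\|T_j-T_k\|_F^2\le9M^2\rho^{2\nu}\Big(1+\frac4{\rho^2}\big(\psi(y^{(j)})-\psi(y^{(k)})\big)\Big).\tag{14}$$

*Number of updates.* Suppose that stage $j$ makes $N_j$ updates. Its initial matrix $D_jB$ is the projection of $W_j$ onto a convex set containing $T_j$. Its final matrix $D_jB$ equals $W_j+R_j$. By Lemma 4,
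$$\begin{aligned}18M^2\rho^{2\nu}N_j&\le\|T_j-W_j\|_F^2-\|T_j-W_j-R_j\|_F^2\\&=2\langle T_j-W_j,R_j\rangle-\|R_j\|_F^2.\end{aligned}\tag{15}$$

For each $\ell=0,\dots,L-1$, divide the stages into groups according to the value of $[j]_\ell$. For a group $\mathcal I$ of level $\ell$ containing $j$, define
$$R_{\mathcal I}:=\sum_{k\in\mathcal I}R_k,\qquad\Theta_{\mathcal I}:=\begin{cases}T_{[j]_\ell}-T_{[j]_{\ell+1}},&\ell<L-1,\\ T_0,&\ell=L-1.\end{cases}$$
Since $[j]_0=j$ and $[j]_{L-1}=0$, the matrix $T_j$ is the sum of $\Theta_{\mathcal I}$ over the $L$ groups containing $j$. The definition of $W_j$ gives
$$\sum_j\big(2\langle W_j,R_j\rangle+\|R_j\|_F^2\big)=\frac1L\sum_{\mathcal I}\|R_{\mathcal I}\|_F^2,$$
where $\mathcal I$ runs over the groups of all levels. Summing (15), we obtain
$$18M^2\rho^{2\nu}\sum_jN_j\le\sum_{\mathcal I}\Big(2\langle\Theta_{\mathcal I},R_{\mathcal I}\rangle-\frac1L\|R_{\mathcal I}\|_F^2\Big)\le L\sum_{\mathcal I}\|\Theta_{\mathcal I}\|_F^2 .$$

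At a fixed level $\ell<L-1$, the intervals from $[j]_{\ell+1}$ to $[j]_\ell$ belonging to distinct groups have disjoint interiors. By (14), that level contributes at most
$$9M^2\rho^{2\nu}(S+4H/\rho^2)\le18M^2\rho^{2\nu}S$$
to $\sum\|\Theta_{\mathcal I}\|_F^2$. The top level contributes at most $M^2\le M^2\rho^{2\nu}S$. Hence $\sum_jN_j\le L^2S$. Stage $j$ uses $3+2N_j$ evaluations, which gives the stated count.

*The solution.* Let $\varphi_1,\varphi_2,\dots$ be the left sides of the constraints (13). At termination $P$ is empty, so $\max_{y'\in Y}\min_k\varphi_k(y')<\varepsilon/2$. Linear programming duality gives a probability vector $\mu$ such that $\sum_k\mu_k\varphi_k<\varepsilon/2$ on $Y$. Let $\pi$ give mass $\mu_k/2$ to each of the two points defining $\varphi_k$. For $a\in I_i$, put
$$c_a:=\mathbb E_\pi[\langle F_i(w),w_i\rangle-F_a(w)].$$
Then $\langle c,y'\rangle<\varepsilon/2$ on $Y$. It remains to show that each $c_a\le\varepsilon$.

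Let $\bar w=\mathbb E_\pi w$. By (2), (4) and $d\le\sqrt{2m}$, we have $\|F(w)-F(\bar w)\|_\infty\le4Mm$. Therefore
$$\langle c,\bar w\rangle=\mathbb E_\pi\langle F(w)-F(\bar w),w-\bar w\rangle\ge-8Mm^2 .$$
Take $y'=(1-m\lambda_0)\mathbf e_a+\lambda_0\bar w\in Y$, where $\mathbf e_a$ is the coordinate vector. This gives
$$(1-m\lambda_0)c_a<\varepsilon/2+8Mm^2\lambda_0=3\varepsilon/4 .$$
Since $m\lambda_0\le1/32$, we conclude that $c_a\le\varepsilon$. ∎

All auxiliary problems in the method are explicit convex programs, which we assume are solved exactly. Their number is polynomial in $n$, $M/\varepsilon$ and $\max_X\|F\|_\infty/\varepsilon$.

## 4. Optimality

We now compare the method with much better informed ones. A *local query* at a point of $X$ returns the germs of the players' losses at that point, and so reveals their derivatives of all orders. We allow randomization, simultaneous queries, and an arbitrary output distribution.

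Chains that reveal hidden vectors in order are a standard source of lower bounds [4, 15]. Below, each player's strategy decides how much of the chain enters the other player's loss. The smooth stopping weights were suggested by the sparse vector technique of differential privacy [6].

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let $M>0$ and $\nu\in[0,1]$, and let $N,Q$ be positive integers. Let $T$ be the least odd integer with $T\ge100(N+1)(\log_2Q+4)$. Consider two players, each with $n'\ge256\,T\log T$ actions.*

*For every randomized method making $N$ rounds of at most $Q$ local queries, there is a convex game with $C^\infty$ losses and $(M,\nu)$-smooth $F$ on which, with probability at least $0.9$, the output is not an $\varepsilon$-coarse correlated equilibrium for*
$$\varepsilon=cM\,T^{-1-\nu/2}(\log T)^{-1-\nu}.$$

*Proof.* In this proof $x,x'$ denote mixed strategies of a single player, and $C$ denotes absolute constants. Let $\zeta_1,\zeta_2,\dots$ be independent and uniform in $\{-1,1\}^{n'}$. Put $\kappa=32\sqrt T$, $q=\log(3T)$, and
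$$\eta_k(x)=\kappa\langle\zeta_k,x\rangle,\qquad t_k(x)=3\exp(-q\eta_k(x)),\qquad V_j=\sum_{k\le j}t_k .$$
Fix a smooth nonincreasing function $\chi$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Define
$$p_j=\chi(V_{j-1})-\chi(V_j)\quad(1\le j<T),\qquad p_T=\chi(V_{T-1}).$$
These functions are nonnegative and sum to one. Let
$$\Phi_j(x)=\frac1q\log\Big(1+\sum_{k\le j}\exp\big(q(4-\eta_k(x))\big)\Big),\qquad f(x,x')=\sum_{j=1}^Tp_j(x')\Phi_j(x).$$
The function $f$ is nonnegative, smooth, and convex in $x$. The two losses are $\gamma f(x_1,x_2)$ and $\gamma f(x_2,x_1)$, with $\gamma>0$ chosen next.

*Smoothness.* Let $\partial^l$ denote any partial derivative of order $l$. Derivatives of a log-sum-exp function are joint cumulants, here of bounded variables. Hence $|\partial^l\Phi_j|\le C\kappa^lq^{l-1}$ for $1\le l\le3$.

For $j<T$,
$$p_j=-\int_0^1t_j\,\chi'(V_{j-1}+\theta t_j)\,d\theta .$$
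We have $|\partial^lt_k|\le(\kappa q)^lt_k$, and the same relative bound holds for $V_{j-1}+\theta t_j$. The derivatives of $\chi$ vanish when the argument exceeds $2$. So, for $l\le2$, $|\partial^lp_j|$ is at most $C(\kappa q)^l$ times the length of $[V_{j-1},V_j]\cap[0,2]$. These lengths sum to at most $2$, and $p_T=1-\sum_{j<T}p_j$. Thus
$$\sum_{j=1}^T|\partial^lp_j|\le C(\kappa q)^l .$$

Each component of $F$ has the form $\gamma\sum_jp_j(x')\partial_a\Phi_j(x)$. Its first and second partial derivatives are therefore bounded by $C\gamma\kappa^2q$ and $C\gamma\kappa^3q^2$. Since $\min(1,t)\le t^\nu$, Lemma 1 applies with $K=C\gamma\kappa^{2+\nu}q^{1+\nu}$. Take
$$\gamma=c_1M\,T^{-1-\nu/2}(\log T)^{-1-\nu}$$
with $c_1$ a small absolute constant. Then $F$ is $(M,\nu)$-smooth for every choice of the $\zeta_k$.

*A good deviation.* Let $\mathcal A$ be the set of actions $a$ with $\sum_{k\le T}\zeta_{ka}>0$. By symmetry and Khintchine's inequality, for each $k\le T$,
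$$\mathbb E[\zeta_{ka}\mathbf 1_{a\in\mathcal A}]=\frac1{2T}\,\mathbb E\Big|\sum_{l\le T}\zeta_{la}\Big|\ge\frac1{4\sqrt T}.$$
By Hoeffding's inequality, except with probability $T\exp(-n'/(128T))\le1/T$,
$$\frac1{n'}\sum_{a\in\mathcal A}\zeta_{ka}\ge\frac1{8\sqrt T}\qquad\text{for all }k\le T .$$
The uniform distribution $x^*$ on $\mathcal A$ then has $\eta_k(x^*)\ge4$ for all $k\le T$. Consequently
$$f(x^*,x')\le q^{-1}\log(1+T)\le1\qquad\text{for every }x'.\tag{16}$$

*Bad profiles.* Call $x$ *unfinished* if $\eta_k(x)\le0$ for some $k<T$. In that case $p_T(x)=0$. If $p_j(x)>0$ with $j<T$, then $V_j(x)>1$, so $\eta_k(x)<1$ for some $k\le j$. It follows that $\Phi_l(x)\ge3$ for all $l\ge j$.

Now suppose that $x_1$ is unfinished. In the sum below, every term of positive weight has $\min(j,l)<T$. Applying the preceding observation to the smaller index gives
$$f(x_1,x_2)+f(x_2,x_1)=\sum_{j,l}p_j(x_1)p_l(x_2)\big(\Phi_l(x_1)+\Phi_j(x_2)\big)\ge3.\tag{17}$$

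*Progress of the method.* Treat one sample from the output distribution as a query in round $N+1$. Let $j_0=0$. Let $j_r$ be the least $j>j_{r-1}$ such that every strategy $x$ occurring in round $r$ has $\eta_k(x)\le0$ for some $k\in(j_{r-1},j]$.

Near each such strategy $V_{j_r}>2$, so all $p_l$ with $l>j_r$ vanish there. By induction, the answers through round $r$ are determined by the method's random seed and $\zeta_1,\dots,\zeta_{j_r}$. Given the seed, $j_r$ is a stopping time, so the later vectors remain independent and uniform.

For a fixed $x$, a fresh vector has $\eta_k(x)>0$ with probability at most $1/2$. Thus
$$\Pr(j_r-j_{r-1}>l)\le2Q\,2^{-l},\qquad\mathbb E(j_r-j_{r-1})\le\log_2Q+4 .$$
Markov's inequality gives $\Pr(j_{N+1}\ge T)\le0.01$. Hence the output's expected mass on profiles where $x_1$ is not unfinished is at most $0.01$. With probability at least $0.94$, that mass is at most $1/6$.

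With probability at least $0.9$, this event and (16) both hold. By (17), the two players' expected gains from deviating to $x^*$ then sum to at least $\gamma(3\cdot\frac56-2)=\gamma/2$. One player gains at least $\gamma/4$. By averaging, some fixed choice of $\zeta_1,\dots,\zeta_T$ has this property with probability at least $0.9$ over the seed. The theorem follows with $c=c_1/5$. ∎

Suppose that the dimension is a sufficiently large polynomial in $M/\varepsilon$ and that $Q$ is polynomially bounded. Theorem 2 then shows that $\tilde\Omega((M/\varepsilon)^{2/(2+\nu)})$ rounds are necessary. Theorem 1 attains this bound, up to logarithms, with a single value of $F$ in each round. The same holds for any fixed $m\ge2$, since one can add players with one action each.

## 5. Finite Games

In a finite game, player $i$ has a loss $c_i(\omega)\in[0,1]$ for each $\omega\in I_1\times\dots\times I_m$. For $a\in I_i$,
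$$F_a(x)=\mathbb E_{\omega\sim x}\,c_i(a,\omega_{-i}).$$
One evaluation of $F$ is the information used in one round of the dynamics in [5, 17]. Lemma 1 applies, but a direct argument gives a constant independent of $m$.

**Lemma 5.** *This map $F$ is $(18,1)$-smooth.*

*Proof.* Fix $a\in I_i$ and put $c(\omega)=c_i(a,\omega_{-i})$. For $\xi$ with nonzero blocks, let
$$v_j=\xi_j/|\xi_j|,\qquad\tau=v_1\otimes\dots\otimes v_m,\qquad\Psi(\xi)=\langle\tau,c\circ\tau\rangle .$$
Then $\Psi(\sqrt x)=F_a(x)$. Define $A_a(x)=\nabla\Psi(\sqrt x)$. For $b\in I_j$,
$$A_{ab}(x)=2\sqrt{x_b}\,\big(\mathbb E\,c(b,\omega_{-j})-\mathbb E\,c(\omega)\big),$$
so $|A_{ab}(x)|\le2\sqrt{x_b}$.

At any point $\xi$ of a segment from $\sqrt x$ to $\sqrt{x'}$, every block satisfies $|\xi_j|^2\ge1/2$. Differentiate at such a point in an arbitrary direction $s$. Then
$$v_j'\perp v_j,\qquad|v_j'|^2\le2|s_j|^2,\qquad|v_j''|\le4|s_j|^2 .$$
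The terms of $\tau'$ are mutually orthogonal, so $|\tau'|^2\le2|s|^2$. The mixed terms of $\tau''$ belonging to distinct pairs of blocks are also mutually orthogonal. Hence
$$|\tau''|\le\sum_j|v_j''|+\sqrt2\sum_j|v_j'|^2\le7|s|^2 .$$
It follows that $|\Psi'|\le3|s|$ and $|\Psi''|\le2|\tau'|^2+2|\tau''|\le18|s|^2$. Thus the gradient of $\Psi$ has norm at most $3$ on the segment, and its Hessian has operator norm at most $18$. These bounds give (2)–(4). ∎

**Corollary 1.** *Consider any finite $m$-player game with $n$ actions in total and losses in $[0,1]$, and let $0<\varepsilon\le1$. The method of Section 3 finds an $\varepsilon$-coarse correlated equilibrium with*
$$O\big(m\,\varepsilon^{-2/3}\log^5(n/\varepsilon)\big)$$
*exact evaluations of $F$. For fixed $m\ge2$ and $n$ a sufficiently large polynomial in $1/\varepsilon$, every deterministic method needs $\tilde\Omega(\varepsilon^{-2/3})$ evaluations in the worst case.*

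*Proof.* The upper bound follows from Theorem 1 and Lemma 5.

For the lower bound we use Kornowski and Shamir [12, Theorem 5.1 and its reduction to simplices]. They show that, in dimension polynomial in $1/\varepsilon$, a deterministic method needs $\tilde\Omega(\varepsilon^{-2/3})$ two-sided matrix-vector products to find an $\varepsilon$-equilibrium of a zero-sum game with entries in $[-1,1]$.

After an affine rescaling of the losses, such a product is one evaluation of $F$. Adding the two players' inequalities shows that the marginals of an $\varepsilon$-coarse correlated equilibrium have duality gap $O(\varepsilon)$. For $m>2$, add players with one action each. ∎

We do not claim that the factor $m$ or the logarithmic factors are optimal. Theorem 2 concerns convex games, and does not give a lower bound for randomized methods on finite games.
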